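# Attainable Error Rates of the Lanczos Method for Bounded Spectral Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the eigenvalues of a sequence of symmetric matrices fill an interval with a bounded limiting density. The relative error in the largest eigenvalue after $m$ Lanczos iterations from a random vector then has a limit $\varepsilon_m$, which is of order $m^{-2}$ for the classical densities. We determine which other rates occur. We prove that every bounded density satisfies $\sum_m m^{-2}\ln(1/\varepsilon_m)<\infty$. Conversely, every non-increasing sequence that tends to zero and satisfies this condition is the error sequence of a $C^\infty$ density that is positive inside the interval, up to factors $1+o(1)$ in the value and in the index. In particular, $\ln(1/\varepsilon_m)\sim m/\ln^\gamma m$ occurs for a bounded density if and only if $\gamma>1$. We also show that the lower bound fails for unbounded densities, and that the change of index cannot be removed from the converse.

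## 1. Introduction

Extremal eigenvalues of large sparse symmetric matrices are usually computed by the Lanczos method. Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal. In exact arithmetic, $m$ iterations from a vector $b$ return the maximum $\lambda_1^{(m)}$ of the Rayleigh quotient of $A$ on $\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$. We take $b$ uniformly distributed on the unit sphere and study the relative error
$$E_m(A,b)=\frac{\lambda_1-\lambda_1^{(m)}}{\lambda_1-\lambda_n}.$$

If $\lambda_1$ is separated from the rest of the spectrum, this error decays geometrically [15]. With no assumption on the spectrum, its expectation is $O(m^{-2}\ln^2n)$ [10, 19].

Urschel [19] also considered a third setting, in which the normalized eigenvalues
$$y_i=\frac{\lambda_1-\lambda_i}{\lambda_1-\lambda_n}\in[0,1]$$
have a continuous limiting density $\sigma$ as $n\to\infty$. The edge of interest is then the point $0$. By [19, Theorem 4.3], for each fixed $m$ the error converges in probability to the smallest zero $\varepsilon_m(\sigma)$ of the $m$th orthogonal polynomial of $\sigma$. The following example shows two ways in which this limit can behave.

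**Example 1.1.** If $\sigma$ is a Jacobi weight, proportional to $x^\alpha(1-x)^\beta$, then $m^2\varepsilon_m\to j_\alpha^2/4$, where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$ [18, Theorem 8.1.2]. This covers equally spaced eigenvalues and the semicircle law.

Now spread half of the mass uniformly on $[0,h]$, with $h$ small, and the other half uniformly on $[1/2,1]$. Testing (2.1) below with the polynomial $(1-x)^{m-1}$ gives
$$\varepsilon_m\le h+(2-2h)^{2-2m}.$$
The cluster acts like an isolated eigenvalue until the error is of order $h$.

To prolong the fast phase, one would add further clusters closer to the edge. If the density is to remain bounded, these clusters must carry less and less mass, so they take longer to detect. In this paper we find the rates that can be sustained, by this mechanism or by any other.

### 1.1. Related Work

Lower bounds for the Lanczos method mostly concern specially chosen matrices. Urschel [19, Theorem 3.1] constructed matrices with error at least $1.08/m^2$, with high probability, when $m\to\infty$ and $m=o(\sqrt{n/\ln n})$. Simchowitz, El Alaoui and Recht [17] and Bakshi and Narayanan [2] gave hard instances for general matrix-vector algorithms. Such results do not bound the error from below for every matrix in a class.

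For limiting densities, Urschel used Jacobi weights and numerical experiments as evidence that the order $m^{-2}$ is typical. Garza-Vargas and Kulkarni [6] and Chen and Trogdon [3] studied quantitatively how the Lanczos output approaches that of a limiting measure.

The dependence of the limit on $m$ is a question about orthogonal polynomials. Mastroianni and Totik [13] proved that the order is $m^{-2}$ for all doubling weights. Weights that vanish exponentially at the edge give slower algebraic rates [12]. Last and Simon [11] bounded the spacing of zeros under assumptions on the weight or on transfer matrices. For an arbitrary bounded density, the only earlier lower bound that we know is exponentially small in $m$, and follows from a Remez-type inequality such as (2.3).

Prescribed convergence of Krylov methods has been studied by Scott [16], by Greenbaum, Pták and Strakoš [7], and by Duintjer Tebbens and Meurant [5]. Those constructions are finite-dimensional, and the starting vector is part of the design. Here the vector is random, and one smooth density must serve for all large $m$.

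The condition that we obtain has the same form as Ingham's condition on the decay of Fourier transforms [8] and the condition of Ivanov and Totik for fast decreasing polynomials [9]. Our proofs use neither result.

### 1.2. Contributions and Remainder of Paper

Our main result is Theorem 3.1. Its first half is the lower bound
$$\sum_{m\ge1}\frac{\ln(1/\varepsilon_m(\sigma))}{m^2}<\infty, \tag{1.1}$$
which holds for every bounded density. Lemma 3.5 gives explicit constants and extends the bound to measures with a Hölder continuous distribution function.

The second half shows that (1.1) is the only restriction, even for $C^\infty$ densities that are positive on $(0,1)$. Every non-increasing null sequence that satisfies (1.1) is attained, up to factors $1+o(1)$ in the value and the index. Thus (1.1) is the best lower bound available under the hypotheses of [19, Theorem 4.3], and smoothness of the density does not restore the order $m^{-2}$.

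For many rates no change of index is needed. We obtain $\varepsilon_m\sim m^{-\gamma}$ for every $\gamma>0$, and $\varepsilon_m\sim\exp(-m^\gamma)$ for $0<\gamma<1/3$. The latter relation is impossible for $\gamma\ge1/2$, and we do not decide it for $1/3\le\gamma<1/2$. Our examples are asymptotic constructions, and we do not claim that they are typical of applications.

In Section 2, we relate finite matrices to their limiting densities. In Section 3, we state the main theorem and prove the lower bound. In Section 4, we construct densities with prescribed error. In Section 5, we show that boundedness and the change of index cannot be dropped.

## 2. Preliminary Results

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$. We write $f\sim g$ if $f/g\to1$. For a nonzero finite measure $\mu$ on $[0,1]$, define
$$\varepsilon_m(\mu)=\min\left\{\frac{\int xP^2\,d\mu}{\int P^2\,d\mu}\;:\;P\in\mathcal P_{m-1},\ \int P^2d\mu>0\right\}. \tag{2.1}$$
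This quantity is non-increasing in $m$ and does not change when $\mu$ is multiplied by a positive constant. We identify a density with its measure. If $\mu$ has infinite support, its $m$th orthogonal polynomial has simple zeros in $(0,1)$, and the smallest of them is $\varepsilon_m(\mu)$ [18, Sections 3.3 and 7.72].

Let $b_1,\dots,b_n$ be the coordinates of $b$ in an orthonormal eigenbasis of $A$. Then
$$E_m(A,b)=\varepsilon_m\Big(\sum_i b_i^2\delta_{y_i}\Big).$$

Suppose that $\sigma\le B$ is a probability density on $[0,1]$, so that $B\ge1$. Moving the mass as close as possible to a point $z\in\mathbb R$ shows that
$$\int|x-z|^{-1/2}\sigma(x)\,dx\le B\int_{-1/(2B)}^{1/(2B)}|x|^{-1/2}dx=\sqrt{8B}. \tag{2.2}$$

The next estimate is of the kind studied in [3, 6, 19]. We include a proof so that all of our results transfer to matrices. Let $\operatorname{Kol}$ denote the uniform distance between distribution functions, and let $L_A=\frac1n\sum_i\delta_{y_i}$.

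**Proposition 2.1.** *Let $\sigma\le B$ be a probability density on $[0,1]$. With probability at least $1-2n\exp(-n^{1/3}/8)$, simultaneously for all $m$,*
$$|E_m(A,b)-\varepsilon_m(\sigma)|\le(48B)^{2m}\big(\operatorname{Kol}(L_A,\sigma)+n^{-1/3}\big).$$

*Proof.* We first bound polynomials uniformly, and then compare Rayleigh quotients. For $z\in\mathbb C$ and $y\in[0,1]$,
$$\ln|y-z|\le\ln(24B)+\int\ln|x-z|\,\sigma(x)\,dx.$$
Indeed, if $|z|\ge2$, then $|y-z|\le2|x-z|$ for all $x\in[0,1]$. If $|z|<2$, then $|y-z|\le3$, and the integral is at least $-\ln(8B)$ by Jensen's inequality and (2.2) applied to $\operatorname{Re}z$. Summing over the zeros of $P\in\mathcal P_{m-1}$ and using Jensen's inequality again, we obtain
$$\max_{[0,1]}P^2\le(24B)^{2m-2}\int P^2\sigma\,dx. \tag{2.3}$$

Let $\nu=\sum_i b_i^2\delta_{y_i}$ and $\omega=(48B)^{2m}\operatorname{Kol}(\nu,\sigma)$. Normalize $\int P^2\sigma\,dx=1$, and let $f$ be either $P^2$ or $(x-\theta)P^2$ with $\theta\in[0,1]$. Markov's inequality for derivatives gives $\max|f'|\le8m^2\max|f|$ on $[0,1]$. Integration by parts and (2.3) then give
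$$\Big|\int f\,d\nu-\int f\sigma\,dx\Big|\le\omega.$$
If $\omega<1$, it follows that $\int P^2d\nu>0$. Taking $\theta$ to be the quotient in (2.1) for $\nu$ shows that the two quotients of $P$ differ by at most $\omega$. Hence $|\varepsilon_m(\nu)-\varepsilon_m(\sigma)|\le\omega$. This last inequality is trivial if $\omega\ge1$.

It remains to bound $\operatorname{Kol}(\nu,L_A)$. Write $b_i^2=Y_i/\sum_jY_j$ with independent $Y_i\sim\chi_1^2$, and let $u=n^{-1/3}$. The event $\sum_{i\le k}b_i^2>k/n+u$ is either empty or of the form $\sum c_iY_i>0$, with $|c_i|\le1$ and $\sum c_i=-nu$. We have $\mathbb Ee^{aY_i}\le e^{a+2a^2}$ for $|a|\le1/4$. A Chernoff bound with parameter $u/4$ therefore bounds the probability by $e^{-nu^2/8}$. The same argument applies to the sums over $i>k$, and a union bound finishes the proof. $\square$

In particular, if $L_{A_n}$ converges weakly to a bounded density $\sigma$, then $E_m(A_n,b)\to\varepsilon_m(\sigma)$ in probability.

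Every bounded density that is positive on $(0,1)$ arises in this way. If $F$ is its distribution function, take
$$A_n=\operatorname{diag}\Big(1-F^{-1}\big(\tfrac{i-1}{n-1}\big)\Big)_{i=1}^n,$$
for which $\operatorname{Kol}(L_{A_n},\sigma)\le1/n$.

We also need an elementary fact about series.

**Proposition 2.2.** *Let $a_m>0$ be summable, and let $f,g$ be positive, non-decreasing and unbounded on $\mathbb N$. There is a positive, non-decreasing, unbounded function $N\le g$ such that $f/N$ is non-decreasing and $\sum N(m)a_m<\infty$.*

*Proof.* The function $N_0(m)=\min\{g(m),(\sum_{j\ge m}a_j)^{-1/2}\}$ is non-decreasing and unbounded, and $\sum N_0(m)a_m<\infty$. Set $N(1)=N_0(1)$ and
$$N(m+1)=\min\{N_0(m+1),\ N(m)f(m+1)/f(m)\}.$$
Both monotonicity claims follow. Either $N=N_0$ infinitely often, or $N$ is eventually proportional to $f$. In both cases $N$ is unbounded. $\square$

## 3. Lower Bounds and Attainable Rates

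This section and the next are devoted to the following theorem.

**Theorem 3.1.** *Let $1>e_1\ge e_2\ge\cdots>0$ with $e_m\to0$. The following are equivalent.*

1. *$\sum_m m^{-2}\ln(1/e_m)<\infty$.*
2. *Some bounded probability density $\sigma$ on $[0,1]$ satisfies $\varepsilon_m(\sigma)\le e_m$ for all large $m$.*
3. *There is a probability density $\sigma\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere, such that for every $\eta\in(0,1)$ and all large $m$,*
$$(1-\eta)\,e_{\lfloor(1+\eta)m\rfloor}\le\varepsilon_m(\sigma)\le(1+\eta)\,e_{\lceil(1-\eta)m\rceil}.$$

*Proof.* Lemma 3.5 shows that (2) implies (1). It also shows that (3) implies (1), because (3) gives $\varepsilon_{2m}(\sigma)\le\frac32e_m$ for large $m$.

Assume (1). Apply Proposition 2.2 with $a_m=m^{-2}\ln(2m^2/e_m)$ and $f(m)=g(m)=m$. The function $d(m)=m/\sqrt{N(m)}$ satisfies the hypotheses of Theorem 4.2, which gives (3). The sequence $e_{2m}/2$ also satisfies (1), and applying (3) to it with $\eta=1/2$ gives (2). $\square$

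We begin with the lower bound. Through Lemma 3.5, $\mu$ is a probability measure on $[0,1]$ such that, for some $s\in(0,1)$,
$$D:=\sup_{z\in\mathbb R}\int|x-z|^{-s}\,d\mu(x)<\infty. \tag{3.1}$$
Then $D\ge1$, $\mu$ has no atoms, and $\ln|x-z|$ is $\mu$-integrable for every real $z$. If $\mu(I)\le C|I|^\alpha$ for all intervals $I$, then (3.1) holds for every $s\in(0,\alpha)$. We abbreviate $\varepsilon_m=\varepsilon_m(\mu)$.

We will construct a function $H(t)$, of at most linear growth, that controls the size at the edge of polynomials of degree at most $t$. We then show that a small error after about $t$ iterations forces $H(2t)$ to fall well below $2H(t)$. These losses telescope.

Let $\mathcal M$ be the set of probability measures $d\nu=f\,d\mu$ with $f$ bounded. The relative entropy $\operatorname{Ent}(\nu)=\int f\ln f\,d\mu$ is non-negative and convex on $\mathcal M$. We recall the Gibbs variational inequality.

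**Proposition 3.2.** *If $\nu\in\mathcal M$, $g\ge0$, and both $g$ and $\ln g$ are $\mu$-integrable, then*
$$\int\ln g\,d\nu\le\operatorname{Ent}(\nu)+\ln\int g\,d\mu.$$

*Proof.* Apply Jensen's inequality to $\int\ln(g/f)\,d\nu$. $\square$

For $\nu\in\mathcal M$, $0<z\le1$ and $t\ge0$, define
$$U_\nu(z)=\int\ln\frac{z}{|x-z|}\,d\nu(x),\qquad G(\nu)=\sup_{0<z\le1}U_\nu(z),$$
$$H(t)=\inf_{\nu\in\mathcal M}\big[\,2t\,G(\nu)+\operatorname{Ent}(\nu)\,\big].$$
We have $G(\nu)\ge U_\nu(1)\ge0$, so $H$ is non-negative and non-decreasing. Proposition 3.2 with $g=|x-z|^{-s}$ gives
$$U_\nu(z)\le\ln z+\frac{\operatorname{Ent}(\nu)+\ln D}{s}. \tag{3.2}$$
Taking $\nu=\mu$, we find
$$H(t)\le\frac{2t\ln D}{s}. \tag{3.3}$$

The next lemma adapts Szegő's use of Jensen's inequality, with $\nu$ in place of harmonic measure.

**Lemma 3.3.** *If $t\ge1$ and $m=\lfloor t\rfloor+1$, then $\mu([0,2\varepsilon_m])\ge\frac12e^{-H(t)}$.*

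*Proof.* Let $\varepsilon_m=z_1<\dots<z_m$ be the zeros of the $m$th orthogonal polynomial, and put
$$P(x)=\prod_{j=2}^m(1-x/z_j).$$
Orthogonality gives $\int(x-\varepsilon_m)P^2d\mu=0$. Hence at least half of the mass of $P^2d\mu$ lies in $[0,2\varepsilon_m]$. Each factor of $P$ has modulus at most one on that interval, so
$$\int P^2d\mu\le2\mu([0,2\varepsilon_m]).$$
On the other hand, Proposition 3.2 gives, for every $\nu\in\mathcal M$,
$$\ln\int P^2d\mu\ge-2\sum_{j=2}^mU_\nu(z_j)-\operatorname{Ent}(\nu)\ge-2tG(\nu)-\operatorname{Ent}(\nu).$$
Optimizing over $\nu$ proves the claim. $\square$

**Lemma 3.4.** *If $t\ge1$ and $m=\lfloor t\rfloor+1$, then*
$$s\ln(1/\varepsilon_m)\le2H(t)-H(2t)+\ln D+s\ln(6t)+4.$$

*Proof.* We turn a candidate for $H(t)$ into a candidate for $H(2t)$ by moving some of its mass to $[0,2\varepsilon_m]$. Put
$$r=2(2t+1)\varepsilon_m,\qquad\Lambda=s\ln(1/r)-\ln D.$$
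Fix $\nu\in\mathcal M$, and write $S=\operatorname{Ent}(\nu)$ and $V=2tG(\nu)+S$, so that $V\ge H(t)$. We claim that
$$H(2t)\le2V-\Lambda+4. \tag{3.4}$$
The lemma follows from (3.4) by taking the infimum over $\nu$ and using $r\le6t\varepsilon_m$.

If $S\ge\Lambda$, then $H(2t)\le4tG(\nu)+S=2V-S$, and (3.4) holds.

Suppose that $S<\Lambda$. Let $\rho$ be $\mu$ conditioned on $[0,2\varepsilon_m]$, and let
$$S'=\operatorname{Ent}(\rho)=-\ln\mu([0,2\varepsilon_m]).$$
By (3.1), $\mu([0,2\varepsilon_m])\le Dr^s$. Together with Lemma 3.3, this gives
$$\Lambda\le S'\le V+\ln2.$$
Choose $\theta\in(0,1]$ with $(1-\theta)S+\theta S'=\Lambda$, and set $\nu'=(1-\theta)\nu+\theta\rho$. By convexity, $\operatorname{Ent}(\nu')\le\Lambda$.

We bound $U_{\nu'}$ on two ranges. For $z\le r$, inequality (3.2) gives
$$U_{\nu'}(z)\le\ln r+(\Lambda+\ln D)/s=0.$$
For $z>r$, we have
$$U_\rho(z)\le\ln\frac{r}{r-2\varepsilon_m}=\ln\Big(1+\frac1{2t}\Big)\le\frac1{2t}.$$
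It follows that $G(\nu')\le(1-\theta)G(\nu)+\theta/(2t)$. Therefore
$$\begin{aligned}H(2t)&\le2(1-\theta)(V-S)+2\theta+\Lambda\\&=2(1-\theta)V+2\theta S'+2\theta-\Lambda\\&\le2V+2\ln2+2-\Lambda,\end{aligned}$$
which proves (3.4). $\square$

**Lemma 3.5.** *Under assumption (3.1),*
$$\sum_{m=2}^\infty\frac{\ln(1/\varepsilon_m)}{m(m-1)}\le\frac{4\ln D}{s^2}+\frac7s.$$
*If $\mu$ has a density bounded by $B$, the sum is at most $8\ln B+31$.*

*Proof.* For $T\ge2$, a change of variables, the non-negativity of $H$ and (3.3) give
$$\begin{aligned}\int_1^T\frac{2H(t)-H(2t)}{t^2}\,dt&=2\int_1^T\frac{H(t)}{t^2}\,dt-2\int_2^{2T}\frac{H(t)}{t^2}\,dt\\&\le2\int_1^2\frac{H(t)}{t^2}\,dt\le\frac{4\ln2\,\ln D}{s}.\end{aligned}$$
Integrate Lemma 3.4 against $t^{-2}dt$ on $[1,T]$ and let $T\to\infty$. Since $\int_{m-1}^mt^{-2}dt=1/(m(m-1))$, we obtain
$$s\sum_{m=2}^\infty\frac{\ln(1/\varepsilon_m)}{m(m-1)}\le\Big(\frac{4\ln2}s+1\Big)\ln D+s(1+\ln6)+4\le\frac{4\ln D}s+7.$$
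For a bounded density, (2.2) allows us to take $s=1/2$ and $D\le\sqrt{8B}$. $\square$

Because $\varepsilon_m$ is non-increasing, Lemma 3.5 implies that $\ln(1/\varepsilon_m)=o(m)$. A bounded density therefore cannot give geometric convergence, even along a subsequence. The bound also has a version for a single matrix.

**Corollary 3.6.** *Suppose that $\operatorname{Kol}(L_A,\sigma)\le n^{-1/3}$ for some probability density $\sigma\le B$ on $[0,1]$. With probability at least $1-2n\exp(-n^{1/3}/8)$,*
$$\sum_{m=2}^n\frac1{m(m-1)}\ln\frac1{E_m(A,b)+2n^{-1/6}}\le12\ln B+47.$$

*Proof.* Let $m_0=\ln n/(12\ln(48B))$. On the event of Proposition 2.1, we have $E_m+2n^{-1/6}\ge\varepsilon_m(\sigma)$ for $m\le m_0$. These terms contribute at most $8\ln B+31$. The remaining terms contribute at most
$$\frac{\ln n}{6\max\{1,\lfloor m_0\rfloor\}}\le4\ln(48B).\qquad\square$$

## 4. Smooth Densities with Prescribed Error

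We now build a density from a sequence of narrow clusters that approach the edge. The position of a cluster sets the size of the error, and its mass sets the iteration at which it is detected.

We first need a polynomial that suppresses the clusters already found. Factors that vanish at outlying eigenvalues are a standard device [1, 15]. The summability condition on the widths is modeled on Wiener's criterion for thinness [14, Section 5.4].

**Lemma 4.1.** *Let $N\ge4$ and $1\ge x_1>\dots>x_{k+1}>0$, with $k\ge1$ and $x_{k+1}\le1/N$. Suppose that $\ell_j\ge1$ and $\tau_j>0$ satisfy*
$$x_j-x_{j+1}\ge e^{-\ell_j}\quad(1\le j\le k),\qquad\sum_{j=1}^k\frac{\ell_j}{\tau_j}\le\frac14.$$
*Let $I_j=[x_j-e^{-\tau_j},x_j]$. For each integer $r\ge8N\sum_{j=1}^k\ell_j$, there is an $R\in\mathcal P_r$ with*
$$R\ge1\ \text{ on }[0,x_{k+1}],\qquad R^2\le e^{-r/(2N)}\ \text{ on }[2/N,1]\cup I_1\cup\dots\cup I_k.$$

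*Proof.* Put $y=x_{k+1}$, $u=r/(2N)$ and $r_j=\lceil u/\tau_j\rceil$. Define
$$R(x)=\Big(\frac{1-x}{1-y}\Big)^{\lceil r/2\rceil}\prod_{j=1}^k\Big(\frac{x_j-x}{x_j-y}\Big)^{r_j}.$$
Every factor is at least one on $[0,y]$. The hypotheses give
$$\sum_jr_j\ell_j\le\sum_j\ell_j+u\sum_j\frac{\ell_j}{\tau_j}\le\frac u2.$$
Hence $\deg R\le(r+1)/2+r/16\le r$, and $\prod_j(x_j-y)^{-r_j}\le e^{u/2}$. Also, $|x_j-x|\le1$ on $[0,1]$.

On $[2/N,1]$, the first factor of $R$ is at most $(1-1/N)^{r/2}\le e^{-u}$. Since $\tau_j>\ell_j$, the interval $I_j$ lies in $[y,1]$. On it the first factor is at most one, and $|x_j-x|^{r_j}\le e^{-u}$. In both cases $|R|\le e^{-u/2}$. $\square$

In the next theorem, $d(m)$ measures the permitted change of index.

**Theorem 4.2.** *Let $1>e_1\ge e_2\ge\cdots>0$ with $e_m\to0$. Let $d$ be positive and non-decreasing, with $d(m)/m$ non-increasing and tending to zero. Suppose that*
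$$\sum_m\frac{\ln(2m^2/e_m)}{d(m)^2}<\infty.$$
*Then there is a probability density $\sigma\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere, such that, as $m\to\infty$,*
$$(1-o(1))\,e_{\lfloor m+3d(m)\rfloor}\le\varepsilon_m(\sigma)\le(1+o(1))\,e_{\lceil m-3d(m)\rceil}.$$

*Proof.* We choose iterations $t_1<t_2<\cdots$ and place the $k$th cluster near $e_{t_k}$. Its mass is chosen to balance the earlier part of the measure at iteration $t_k$. Lemma 4.1 then shows that the cluster is negligible at iteration $t_{k-1}$ and can be made to dominate the earlier part at iteration $t_{k+1}$.

*Step 1: Iterations and intervals.* Let $\ell(m)=\ln(2m^2/e_m)$. The hypothesis forces $d(m)\to\infty$. By Proposition 2.2, there is a non-decreasing, unbounded function $N(m)\le1/(2e_m)$ such that $\tau(m)=d(m)/N(m)$ is non-decreasing and $\sum N(m)\ell(m)/d(m)^2<\infty$. Choose an integer $t_1\ge2$ so large that
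$$N(t_1)\ge4,\qquad d(t_1)\le\frac{t_1}4,\qquad\sum_{m\ge t_1}\frac{N(m)\ell(m)}{d(m)^2}\le\frac1{32}.$$
Set $t_{k+1}=t_k+\lceil d(t_k)\rceil$. We write $\ell_k,N_k,\tau_k,d_k$ for the values of these functions at $t_k$.

For $t_k\le m<t_{k+1}$ we have $m\le2t_k$, and so $d(m)\le2d_k$. Thus
$$\sum_k\frac{\ell_k}{\tau_k}\le\sum_k(t_{k+1}-t_k)\frac{N_k\ell_k}{d_k^2}\le4\sum_{m\ge t_1}\frac{N(m)\ell(m)}{d(m)^2}\le\frac18. \tag{4.1}$$
Since $\tau_k$ is non-decreasing, it follows that
$$8\sum_{j\le k}\ell_j\le\tau_k=d_k/N_k. \tag{4.2}$$

Define
$$x_k=(1+1/t_k)\,e_{t_k},\qquad h_k=e^{-\tau_k},\qquad I_k=[x_k-h_k,x_k],\qquad J_k=[2/N_k,1].$$
Then $x_k\le1/N_k$, and
$$x_k-x_{k+1}\ge e_{t_k}\Big(\frac1{t_k}-\frac1{t_k+1}\Big)\ge e^{-\ell_k}>h_k.$$
The intervals $J_k$ increase with $k$ and have union $(0,1]$. The set $I_1\cup\dots\cup I_k\cup J_k$ lies in $[x_{k+1},1]$. We also record that
$$\delta_k:=\sum_{j\ge k}e^{-\ell_j}\le e_{t_k}\sum_{t\ge t_k}\frac1{2t^2}\le\frac{e_{t_k}}{t_k}. \tag{4.3}$$

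*Step 2: Masses.* Fix a probability density $\varphi\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere. Let $\varphi_k$ and $\psi_k$ be its affine rescalings to probability densities on $I_k$ and $J_k$. We define the measures
$$d\mu_k=\sum_{j\le k}(w_j\varphi_j+v_j\psi_j)\,dx$$
inductively, starting from $w_1=v_1=1$. For $k\ge2$, let
$$W_k(m)=\min_{0\ne P\in\mathcal P_{m-1}}\frac{\int P^2\,d\mu_{k-1}}{\int P^2\varphi_k\,dx},\qquad w_k=W_k(t_k)>0.$$
By equivalence of norms in finite dimension, we can choose $v_k\in(0,w_k]$ so small that
$$v_k\int P^2\psi_k\,dx\le e^{-\ell_k}\int P^2d\mu_{k-1}\qquad\text{for all }P\in\mathcal P_{t_{k+1}-1}. \tag{4.4}$$

By (4.1) and (4.2), Lemma 4.1 applies to $x_1,\dots,x_k$ with $N=N_{k-1}$ and any integer $r\ge d_{k-1}$. The resulting polynomial is at least one on $I_k$, and its square is at most $e^{-r/(2N_{k-1})}$ on the support of $\mu_{k-1}$. Multiplying a minimizer for $W_k(m)$ by this polynomial gives
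$$W_k(m+r)\le e^{-r/(2N_{k-1})}\,W_k(m)\qquad(m\ge1,\ r\ge d_{k-1}).$$
We apply this with $(m,m+r)$ equal to $(t_{k-1},t_k)$, $(t_k,t_{k+1})$ and $(1,t_k)$. Using $\tau_j/2\ge\ell_j$ and $N_{k-1}\le N_k$, we obtain
$$w_k\le e^{-\ell_{k-1}}W_k(t_{k-1}), \tag{4.5}$$
$$W_k(t_{k+1})\le e^{-\ell_k}w_k, \tag{4.6}$$
$$w_k\le e^{-t_k/(4N_k)}M_{k-1}=h_k^{\,t_k/(4d_k)}M_{k-1}, \tag{4.7}$$
where $M_k$ is the total mass of $\mu_k$.

*Step 3: Smoothness.* The exponent $t_k/(4d_k)$ in (4.7) is at least one, so $M_k\le(1+2h_k)M_{k-1}$. Since $\sum h_k\le\delta_1<\infty$, the masses $M_k$ are bounded.

The $p$th derivative of $w_k\varphi_k+v_k\psi_k$ is bounded in modulus by $2\|\varphi^{(p)}\|_\infty w_kh_k^{-p-1}$. The exponent in (4.7) tends to infinity, so these bounds are summable for every $p$. The measure
$$d\mu=\sum_k(w_k\varphi_k+v_k\psi_k)\,dx$$
therefore has a $C^\infty$ density, which is positive exactly on $(0,1)$. Let $\sigma$ be its normalization, so that $\varepsilon_m(\sigma)=\varepsilon_m(\mu)$.

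*Step 4: Lower bound.* Let $P\in\mathcal P_{t_k-1}$ satisfy $\int P^2d\mu=1$. For $j>k$, we have $P\in\mathcal P_{t_{j-1}-1}$. Thus (4.5) and (4.4) give
$$w_j\int P^2\varphi_j\,dx\le e^{-\ell_{j-1}},\qquad v_j\int P^2\psi_j\,dx\le e^{-\ell_j}.$$
Hence $\int P^2d\mu_k\ge1-2\delta_k$. The measure $\mu_k$ is supported in $[x_{k+1},1]$, so (4.3) yields
$$\varepsilon_{t_k}(\sigma)\ge(1-2\delta_k)\,x_{k+1}\ge(1-2/t_k)\,e_{t_{k+1}}. \tag{4.8}$$

*Step 5: Upper bound.* For $k\ge2$, let $P\in\mathcal P_{t_{k+1}-1}$ attain $W_k(t_{k+1})$, normalized by $\int P^2d\mu=1$. We split $\int xP^2d\mu$ into three parts.

- By (4.6), $\mu_{k-1}$ contributes at most $e^{-\ell_k}w_k\int P^2\varphi_k\,dx\le e^{-\ell_k}$.
- By (4.4), the terms $v_j\psi_j$ with $j\ge k$ contribute at most $\delta_k$.
- The terms $w_j\varphi_j$ with $j\ge k$ are supported in $[0,x_k]$, and contribute at most $x_k$.

Therefore
$$\varepsilon_{t_{k+1}}(\sigma)\le x_k+2\delta_k\le(1+3/t_k)\,e_{t_k}. \tag{4.9}$$

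Finally, let $t_k\le m<t_{k+1}$ with $k\ge3$. By monotonicity, (4.8) and (4.9),
$$(1-2/t_{k+1})\,e_{t_{k+2}}\le\varepsilon_m(\sigma)\le(1+3/t_{k-1})\,e_{t_{k-1}}.$$
We have $d_{k-1}\le d_k\le d(m)$, and $d_{k+1}\le d(m)\,t_{k+1}/m=(1+o(1))d(m)$. Since $d(m)\to\infty$, both $t_{k-1}$ and $t_{k+2}$ lie within $3d(m)$ of $m$ for large $m$. The theorem follows. $\square$

**Corollary 4.3.** *Each of the following holds for some $C^\infty$ probability density that is positive exactly on $(0,1)$:*

1. *$\varepsilon_m\sim c\,m^{-\gamma}$, for any given $c,\gamma>0$;*
2. *$\varepsilon_m\sim\exp(-m^\gamma)$, for any given $0<\gamma<1/3$;*
3. *$\ln(1/\varepsilon_m)\sim m^\gamma$, for any given $0<\gamma<1$;*
4. *$\ln(1/\varepsilon_m)\sim m/\ln^\gamma m$, for any given $\gamma>1$.*

*No bounded density satisfies (3) with $\gamma\ge1$ or (4) with $\gamma\le1$.*

*Proof.* After changing finitely many terms, each target sequence $e_m$ is non-increasing and lies in $(0,1)$. For (1) and (2), apply Theorem 4.2 with $d(m)=m^{2/3}$. The required series converges, and a shift of the index by $O(m^{2/3})$ changes $e_m$ by a factor $1+o(1)$. Statements (3) and (4) follow from Theorem 3.1. The last assertion follows from Lemma 3.5. $\square$

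## 5. Unbounded Densities and Stagnation

Theorem 3.1 assumes a bounded density and allows a small change of index. In this section we show that neither feature can be dropped. First, an integrable density can give geometric convergence, although the limiting measure has no atom and the edge is not isolated in its support.

**Proposition 5.1.** *There is a probability density on $[0,1]$ with $\varepsilon_m\le2e^{-m/128}$ for all $m>256$.*

*Proof.* For $j\ge1$, put
$$x_j=\exp(-2^j),\qquad\ell_j=2^{j+1},\qquad\tau_j=8\cdot4^j.$$
Spread mass $1/2$ uniformly on $[1/2,1]$, and mass $2^{-j-1}$ uniformly on each interval $[x_j-e^{-\tau_j},x_j]$.

For every $k\ge1$, Lemma 4.1 applies with $N=4$ and $r=2^{k+7}$. Its polynomial is at least one on $[0,x_{k+1}]$, which has mass $2^{-k-1}$. Its square is at most $e^{-r/8}=x_{k+1}^8$ on the rest of the support. For $2^{k+7}<m\le2^{k+8}$, it follows that
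$$\varepsilon_m\le x_{k+1}+2^{k+1}x_{k+1}^8\le2x_{k+1}\le2e^{-m/128}.\qquad\square$$

Second, fast convergence must be interrupted by long periods of stagnation. We use the following result of Dombrowski.

**Proposition 5.2** ([4]). *If the positive off-diagonal entries of a bounded Jacobi matrix have infimum zero, then its spectral measure has no absolutely continuous part.*

**Theorem 5.3.** *Let $\sigma$ be a probability density on $[0,1]$, not necessarily bounded, with $\varepsilon_m=o(m^{-4})$. There is a constant $c>0$ such that*
$$\limsup_{m\to\infty}\frac{\varepsilon_{m+\lfloor c\ln(1/\varepsilon_m)\rfloor}}{\varepsilon_m}=1.$$
*In particular, no density satisfies $\varepsilon_m\sim\exp(-m^\gamma)$ with $\gamma\ge1/2$.*

*Proof.* We bound the increments of $1/\varepsilon_k$ by a sequence that grows at most geometrically and is infinitely often of polynomial size.

Let $p_k$ be the orthonormal polynomials of $\sigma$, with signs chosen so that $\pi_k=p_k(0)>0$. They satisfy
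$$xp_k=-\beta_{k+1}p_{k+1}+\alpha_{k+1}p_k-\beta_kp_{k-1},$$
with $p_{-1}=0$ and $\alpha_k,\beta_k\in(0,1]$ for $k\ge1$. By Proposition 5.2, $\beta=\inf_{k\ge1}\beta_k$ is positive. Evaluating the recurrence at zero gives $\pi_k\ge\beta\pi_{k-1}$.

Let $T_k$ be the tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $-\beta_1,\dots,-\beta_{k-1}$. Its smallest eigenvalue is $\varepsilon_k>0$. The vector $u_k=(\pi_0,\dots,\pi_{k-1})^T$ satisfies $T_ku_k=(0,\dots,0,\beta_k\pi_k)^T$. It is therefore $T_k$-orthogonal to the first $k-1$ coordinate vectors, and the usual expansion in conjugate directions gives
$$T_k^{-1}=(T_{k-1}^{-1}\oplus0)+\frac{u_ku_k^T}{\beta_k\pi_k\pi_{k-1}}.$$
Set $q_k=\|u_k\|^2/\pi_{k-1}^2\ge1$ and $C=2\beta^{-2}$. Then
$$\frac1{\varepsilon_k}\le\frac1{\varepsilon_{k-1}}+\frac{q_k}{\beta^2},\qquad q_{k+1}=1+q_k\frac{\pi_{k-1}^2}{\pi_k^2}\le Cq_k. \tag{5.1}$$

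Expand $(1-x)^{k-1}$ in $p_0,\dots,p_{k-1}$, evaluate at zero, and apply the Cauchy–Schwarz inequality. This gives
$$1\le\|u_k\|^2\int(1-x)^{2k-2}\sigma\,dx,$$
so $\|u_k\|\to\infty$. Since $\|u_{k-1}\|^2/\|u_k\|^2=1-1/q_k$ for $k\ge2$, the series $\sum1/q_k$ diverges. Hence $q_m\le m^2$ for infinitely many $m$.

For these $m$ and every $j\ge0$, (5.1) gives
$$\frac1{\varepsilon_{m+j}}\le\frac1{\varepsilon_m}+m^2C^{j+1}.$$
Take $c=1/(2\ln C)$ and $j=\lfloor c\ln(1/\varepsilon_m)\rfloor$. Then
$$1\le\frac{\varepsilon_m}{\varepsilon_{m+j}}\le1+Cm^2\sqrt{\varepsilon_m}=1+o(1),$$
which proves the first assertion.

Suppose now that $\varepsilon_m\sim\exp(-m^\gamma)$ with $\gamma\ge1/2$. Then $j\ge c\sqrt m/2$ for large $m$, and
$$\ln\frac{\varepsilon_m}{\varepsilon_{m+j}}=(m+j)^\gamma-m^\gamma+o(1)\ge\sqrt{m+j}-\sqrt m+o(1)\ge\frac c4+o(1).$$
This contradicts the first assertion. $\square$

For $1/2\le\gamma<1$, the sequence $\exp(-m^\gamma)$ satisfies condition (1) of Theorem 3.1 but is not asymptotic to the error of any density. Statement (3) of that theorem therefore cannot be strengthened to $\varepsilon_m(\sigma)\sim e_m$.
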